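# Large-step predictor-corrector interior-point algorithm for sufficient linear complementarity problems with iteration bound determined by the max-handicap

Claude

*Autonomous unpublished manuscript*

**Keywords:** Predictor-corrector interior-point algorithm; $P_*(\kappa)$-linear complementarity problems; wide neighbourhood; max-handicap; discounted stochastic games

## Abstract

We consider sufficient linear complementarity problems for which a strictly feasible point is given. Replacing the sums in the definition of the handicap $\kappa$ by maxima gives a parameter $\kappa_\infty$, the *max-handicap*, with $1+4\kappa_\infty\le n(1+4\kappa)$. We present a predictor-corrector algorithm, working in a wide neighbourhood, that brings every complementarity product down to $\varepsilon$ in
$$\mathcal O\Big(\sqrt{1+\kappa_\infty}\,\log\frac{\rho_0^2\,w^0_{\max}}{\varepsilon}\Big)$$
iterations. Here $w^0_{\max}$ is the largest initial product and $\rho_0$ is its ratio to the smallest one. The dimension $n$ does not appear explicitly. An iteration factorizes one matrix and solves $\mathcal O(\log(2+\kappa_\infty))$ systems with it, and neither parameter has to be known.

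The factor before the logarithm is always $\mathcal O(\sqrt{n(1+\kappa)})$. In every dimension, it is $\mathcal O(1/(1-\gamma))$ for two-action turn-based stochastic games with discount factor $\gamma$, and $\mathcal O(1/\sqrt{1-\gamma})$ for matrices $I-B$ with $\|B\|_\infty\le\gamma<1$. The exponent $1/2$ cannot be lowered by methods that follow feasible polynomial arcs of logarithmic degree and never exceed the initial duality gap.

## 1. Introduction

*Interior-point algorithms* (IPAs) are a principal tool for *linear complementarity problems* (LCPs), whose theory is presented in [1,2]. General LCPs are NP-complete [3], so complexity results need an assumption on the matrix. The usual assumption is sufficiency [4], which is equivalent to the $P_*(\kappa)$ property for some $\kappa\ge0$ [5]. The least such $\kappa$, the handicap, can be exponential in $n$ [6]. E.-Nagy and Végh [7] showed how to benefit from row scalings that reduce it.

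Among *predictor-corrector* (PC) IPAs, the method of Mizuno, Todd and Ye [8] was extended to $P_*(\kappa)$-LCPs by Miao [9]. It needs $\mathcal O((1+\kappa)\sqrt n\,L)$ iterations, where $L$ denotes the logarithmic accuracy term. In the wide neighbourhood $\mathcal N_\infty^-$, Potra and Liu [10] obtained $\mathcal O((1+\kappa)nL)$ with first-order directions. The bound $\mathcal O((1+\kappa)\sqrt n\,L)$ was reached with higher-order directions in [11], and in another wide neighbourhood in [12].

Illés, Rigó and Török [13] applied Darvay's algebraic equivalent transformation [14], with $\varphi(t)=\sqrt t$, to both the directions and the neighbourhood. Their main theorem gives $\mathcal O((1+\kappa)nL)$ iterations in the resulting neighbourhood $\mathcal D_\varphi(\beta)$.

Recently Ma, Végh and Vladu [15] broke the linear dependence on $\kappa$. They reduce the duality gap by a constant factor in
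$$\mathcal O\big(\min\{\sqrt n\,(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big)$$
Newton steps. This is the closest earlier result. For stochastic games with discount factor $\gamma$, it gives $\mathcal O(n^{13/8}L/(1-\gamma))$ linear systems.

All these bounds contain a power of $n$, because the handicap controls only sums of products. The aim of this paper is to replace the pair $(n,\kappa)$ by one parameter that controls individual products. We prove an $\mathcal O(\sqrt{1+\kappa_\infty}\,L)$ iteration bound in $\mathcal D_\varphi(\beta)$, where $\kappa_\infty$ is the max-handicap. It follows from a finer bound involving only Newton directions at feasible points with products comparable to the current ones.

The new factor is never of larger order than those in [13] and [15]. For games it removes the whole factor $n^{13/8}$. The comparison has two qualifications. Our iteration solves logarithmically many systems with one matrix, and our $L$ includes the logarithm of the initial imbalance of the products.

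Several ingredients are known. Power series steps go back to [16] and were used for sufficient LCPs in [10,11,17]. Analyticity of interior-point paths was studied in [18], and weighted targets are the subject of [19]. The reality of solutions of complexified centering equations is a classical theme, see [20]. What we add is a radius of analyticity controlled by the maximum norm. It rests on the observation that the imaginary part of a complex solution is a Newton direction at its real part.

Section 2 introduces the max-handicap, and Section 3 proves the analyticity result. Sections 4 and 5 present and analyse the algorithm. Section 6 treats steps of fixed order. Section 7 contains applications and a lower bound, and Section 8 concludes.

Products, quotients, inequalities, absolute values and real parts of vectors are taken componentwise. The all-one vector is $e$, and $v^\pm=\max\{\pm v,0\}$. For $w>0$, the extreme entries are $w_{\min}$ and $w_{\max}$, and $\rho(w)=w_{\max}/w_{\min}$. Arithmetic is exact.

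## 2. Linear complementarity problems and matrix classes

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem is to solve
$$-Mx+s=q,\qquad x,s\ge0,\qquad xs=0. \tag{LCP}$$
Let $\mathcal F^+=\{(x,s)>0: s=Mx+q\}$. For $y\in\mathbb R^n$, put $p(y)=y\,(My)\in\mathbb R^n$.

**Definition 2.1** ([1]). The matrix $M$ is a $P_*(\kappa)$-*matrix* if
$$\|p(y)^-\|_1\le(1+4\kappa)\|p(y)^+\|_1\qquad\text{for all }y.$$
The least such $\kappa\ge0$ is the *handicap* $\hat\kappa(M)$. It is finite exactly when $M$ is sufficient [5].

**Definition 2.2.** The *max-handicap* $\kappa_\infty=\kappa_\infty(M)$ is the least nonnegative number such that
$$\|p(y)^-\|_\infty\le(1+4\kappa_\infty)\|p(y)^+\|_\infty\qquad\text{for all }y.$$

Throughout we write $K=\sqrt{1+4\kappa_\infty}$, so that
$$\|p(y)\|_\infty\le K^2\|p(y)^+\|_\infty. \tag{2.1}$$

**Lemma 2.3.** We have $K^2\le n(1+4\hat\kappa(M))$ and $1+4\hat\kappa(M)\le nK^2$. In particular, $K$ is finite exactly for sufficient matrices.

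**Proof.** Apply $\|v\|_\infty\le\|v\|_1\le n\|v\|_\infty$ to $p(y)^+$ and $p(y)^-$. □

Both inequalities are sharp up to constants. Let $e_1$ be the first unit vector.

- The matrix $e_1e^T-ee_1^T$ has handicap zero, while $y=(1,-1,\dots,-1)$ shows that $K^2\ge n-1$.
- For $I+\frac12(e-e_1)e_1^T$ we have $p_1(y)=y_1^2$ and $p_j(y)\ge-y_1^2/16$, so $K=1$. The vector $y=(1,-\frac14,\dots,-\frac14)$ gives $1+4\hat\kappa\ge(n-1)/16$. Here $\sqrt{n(1+\hat\kappa)}$ is at least of order $n$, although $K$ is constant.

From now on $M$ is sufficient and $\mathcal F^+\ne\emptyset$. The *Newton system* at $(x,s)\in\mathcal F^+$ with right-hand side $a$ is
$$-M\Delta x+\Delta s=0,\qquad s\,\Delta x+x\,\Delta s=a. \tag{2.2}$$
The next lemma collects standard facts, cf. [1], in the form we need.

**Lemma 2.4.** Let $(x,s)\in\mathcal F^+$.

(i) System (2.2) has a unique solution, and
$$\|\Delta x\Delta s\|_\infty\le\frac{K^2}{4}\max_i\frac{a_i^2}{x_is_i}.$$

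(ii) No other point of $\mathcal F^+$ has the product vector $xs$.

(iii) For vectors $0<l\le u$, the set $\{(\xi,\sigma)\in\mathcal F^+: l\le\xi\sigma\le u\}$ is compact.

**Proof.** (i) Any solution satisfies $4(s\Delta x)(x\Delta s)\le a^2$, so (2.1) gives the estimate. If $a=0$, then $\Delta x\Delta s=0$ and $s\Delta x=-x\Delta s$, hence both vectors vanish. The square system is therefore nonsingular.

(ii) If $\xi\sigma=xs$, then $p(\xi-x)=-s(\xi-x)^2/\xi\le0$. By (2.1) this vector is zero, so $\xi=x$.

(iii) On this set,
$$p(\xi-x)=\xi\sigma+xs-(\xi s+\sigma x)\le u+xs.$$
By (2.1), $p(\xi-x)$ is bounded, and hence so is $\xi s+\sigma x$. Thus $\xi$ and $\sigma$ are bounded. Since $\xi\sigma\ge l$, they are also bounded away from zero, so the set is closed. □

## 3. Wide neighbourhoods and complex weighted paths

For $(x,s)\in\mathcal F^+$ write $w=xs$ and $\mu=x^Ts/n$. With $\varphi(t)=\sqrt t$, the neighbourhood of [13] is
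$$\mathcal D_\varphi(\beta)=\{(x,s)\in\mathcal F^+:\ w_{\min}\ge\beta^2\mu\}.$$
Every interior point belongs to it for small enough $\beta>0$.

Fix $(x,s)\in\mathcal F^+$ and $a\in\mathbb R^n$ with $|a|\le w$. Consider the compact set
$$\mathcal B(w)=\{(\xi,\sigma)\in\mathcal F^+:\ |\xi\sigma-w|\le w/2\}.$$
At each of its points, let $(\Delta\xi,\Delta\sigma)$ solve the Newton system with right-hand side $a$.

**Definition 3.1.** The *local constant* $\lambda=\lambda(w,a)$ is the least number $\lambda\ge1$ such that $|\Delta\xi\,\Delta\sigma|\le\lambda^2w$ throughout $\mathcal B(w)$.

Since $\xi\sigma\ge w/2$ on $\mathcal B(w)$, Lemma 2.4(i) gives
$$\lambda^2\le\max\Big\{1,\ \frac{K^2}{2w_{\min}}\max_i\frac{a_i^2}{w_i}\Big\}. \tag{3.1}$$

Define vectors $x^{(k)},s^{(k)}$ by $x^{(0)}=x$, $s^{(0)}=s$ and, for $k\ge1$,
$$s^{(k)}=Mx^{(k)},\qquad s\,x^{(k)}+x\,s^{(k)}=\begin{cases}a,&k=1,\\[2pt]-\displaystyle\sum_{j=1}^{k-1}x^{(j)}s^{(k-j)},&k\ge2.\end{cases} \tag{3.2}$$
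All these systems have the same matrix. To estimate their solutions we use the following classical form of Rouché's theorem; see [21, Ch. 9] and [22, Ch. 5].

**Lemma 3.2.** Let $F:\mathbb C^n\to\mathbb C^n$ be polynomial, let $U\subset\mathbb C^n$ be open and bounded, and let $\omega\notin F(\partial U)$. Then $F(z)=\omega$ has finitely many solutions in $U$. Each has a positive integer multiplicity, which equals one exactly when $F'(z)$ is nonsingular. The sum of the multiplicities is constant as $\omega$ ranges over a connected subset of $\mathbb C^n\setminus F(\partial U)$.

**Theorem 3.3.** Let $R=1/(3\lambda)$. On the disc $|t|<R$ there are holomorphic vector functions $x(t)$ and $s(t)=Mx(t)+q$ such that $x(0)=x$ and
$$x(t)s(t)=w+ta,\qquad \operatorname{Re}x(t)>0,\qquad \operatorname{Re}s(t)>0 .$$
Their Taylor coefficients are the vectors (3.2), and
$$|x^{(k)}|\le2(3\lambda)^kx,\qquad |s^{(k)}|\le2(3\lambda)^ks\qquad(k\ge1). \tag{3.3}$$

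**Proof.** Let $F(z)=z(Mz+q)$. Choose $Y>\max_{\mathcal B(w)}\|\Delta\xi\|$, which is possible by compactness. Write $z=\xi+\mathrm iy$ and $\sigma=M\xi+q$, and put
$$U=\{z:\ (\xi,\sigma)\in\mathcal F^+,\ |\xi\sigma-w|<w/2,\ \|y\|<Y\}.$$
This set is open and bounded. If $z\in\overline U$, then $(\xi,\sigma)\in\mathcal B(w)$.

Suppose that $z\in\overline U$ and $F(z)=w+ta$ with $|t|\le R$. The imaginary and real parts of this equation are
$$\sigma y+\xi\,(My)=(\operatorname{Im}t)\,a,\qquad \xi\sigma=w+(\operatorname{Re}t)\,a+y\,(My). \tag{3.4}$$
The first is a Newton system at $(\xi,\sigma)$, so $y=(\operatorname{Im}t)\Delta\xi$. In particular $\|y\|<Y$. The second equation now gives
$$|\xi\sigma-w|\le(R+R^2\lambda^2)\,w\le\tfrac49\,w .$$
Hence $z\in U$. We have shown that the connected set $\{w+ta:|t|\le R\}$ avoids $F(\partial U)$.

For $t=0$, equation (3.4) gives $y=0$ and $\xi\sigma=w$. By Lemma 2.4(ii), the only solution in $U$ is $z=x$. The matrix $F'(x)=\operatorname{diag}(s)+\operatorname{diag}(x)M$ is nonsingular by Lemma 2.4(i).

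Lemma 3.2 therefore shows that for every $|t|\le R$ there is exactly one solution $x(t)\in U$, and that $F'$ is nonsingular there. By uniqueness and the implicit function theorem, $x(t)$ is holomorphic for $|t|<R$. The real parts of $x(t)$ and $s(t)$ are positive by the definition of $U$. Comparing coefficients in $x(t)s(t)=w+ta$ yields (3.2).

The estimate (3.3) is Carathéodory's inequality. For $0<r<R$ and $k\ge1$,
$$x^{(k)}r^k=\frac1\pi\int_0^{2\pi}\operatorname{Re}x\big(r\exp(\mathrm i\phi)\big)\exp(-\mathrm ik\phi)\,d\phi .$$
The function $\operatorname{Re}x$ is positive and has mean value $x$ on the circle. Thus $|x^{(k)}|r^k\le2x$, and we let $r\to R$. The same argument applies to $s$. □

## 4. New predictor-corrector interior-point algorithm

Let $\beta\in(0,\frac12]$ and $(x,s)\in\mathcal D_\varphi(\beta)$. We measure progress by
$$\Psi(w)=\rho(w)^2w_{\max}=\frac{w_{\max}^3}{w_{\min}^2}\ \ge\ w_{\max}.$$
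For an order $m\ge1$ and a steplength $\theta>0$, the *trial point* is
$$\bar x=\sum_{k=0}^m\theta^kx^{(k)},\qquad \bar s=\sum_{k=0}^m\theta^ks^{(k)},\qquad \bar w=\bar x\bar s. \tag{4.1}$$
It satisfies $\bar s=M\bar x+q$. We call $(m,\theta)$ *acceptable* if
$$(\bar x,\bar s)\in\mathcal D_\varphi(\beta)\qquad\text{and}\qquad\Psi(\bar w)\le\exp(-\theta/4)\,\Psi(w). \tag{4.2}$$

**Lemma 4.1.** Suppose that
$$\theta\le\frac1{12\lambda}\qquad\text{and}\qquad128\,m\,(3\lambda\theta)^{m+1}\le\theta. \tag{4.3}$$
Then $(\bar x,\bar s)\in\mathcal F^+$ and
$$\exp(-\theta/20)\,(w+\theta a)\le\bar w\le\exp(\theta/20)\,(w+\theta a). \tag{4.4}$$

**Proof.** Put $r=3\lambda\theta\le\frac14$. By (3.3),
$$|\bar x-x|\le\frac{2r}{1-r}\,x\le\tfrac23x,$$
and likewise for $s$. Hence the trial point is positive.

By (3.2), the terms of $\bar x\bar s$ of degree at most $m$ in $\theta$ add up to $w+\theta a$. Each degree $k>m$ contributes at most $m$ terms, each bounded by $4r^kw$. Therefore
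$$|\bar w-(w+\theta a)|\le\frac{4m\,r^{m+1}}{1-r}\,w\le\frac{\theta}{24}\,w\le\frac\theta{22}\,(w+\theta a).$$
The last step uses $|a|\le w$ and $\theta\le\frac1{12}$. Finally, $1+\theta/22\le\exp(\theta/20)$ and $1-\theta/22\ge\exp(-\theta/20)$ for such $\theta$. □

### 4.1. Predictor step

If $\rho(w)\le3$, we take $a=-w$. The first coefficient in (3.2) is then, up to a factor two, the predictor direction of [13].

**Lemma 4.2.** In a predictor step, $\lambda^2\le\frac32K^2$, and every pair satisfying (4.3) is acceptable.

**Proof.** We have $\max_ia_i^2/w_i=w_{\max}\le3w_{\min}$, so (3.1) gives the first claim. By (4.4),
$$\Psi(\bar w)\le\exp(\theta/4)(1-\theta)\Psi(w)\le\exp(-3\theta/4)\Psi(w).$$
Moreover, $\rho(\bar w)\le3\exp(\theta/10)\le4\le\beta^{-2}$. Since the mean of $\bar w$ is at most $\bar w_{\max}$, the trial point lies in $\mathcal D_\varphi(\beta)$. □

### 4.2. Corrector step

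If $\rho(w)>3$, we take $a=w_{\min}e$. This raises the small products relative to the large ones, and it may increase the duality gap.

**Lemma 4.3.** In a corrector step, $\lambda\le K$, and every pair satisfying (4.3) is acceptable.

**Proof.** Now $\max_ia_i^2/w_i=w_{\min}$, so (3.1) gives $\lambda\le K$. By (4.4) and $\log(1+\theta)\ge\theta-\theta^2/2$,
$$\log\frac{\Psi(\bar w)}{\Psi(w)}\le\frac\theta4+3\log\Big(1+\frac\theta3\Big)-2\log(1+\theta)\le-\frac{3\theta}4+\theta^2\le-\frac\theta4 .$$
Let $\bar\mu$ be the mean of $\bar w$. Using (4.4), $\mu/w_{\min}\le\beta^{-2}$ and $\beta^2\le\frac14$, we get
$$\frac{\bar\mu}{\bar w_{\min}}\le\exp(\theta/10)\,\frac{\mu/w_{\min}+\theta}{1+\theta}\le\beta^{-2}\exp(\theta/10)\,\frac{1+\theta/4}{1+\theta}\le\beta^{-2}.$$
The last inequality holds because $\theta/10+\theta/4\le\log(1+\theta)$ for $\theta\le\frac1{12}$. □

**Algorithm 1: Predictor-corrector algorithm of adaptive order.**

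*Input:* $\beta\in(0,\frac12]$, a point $(x,s)=(x^0,s^0)\in\mathcal D_\varphi(\beta)$, and $\varepsilon>0$.

While $w=xs$ has $w_{\max}>\varepsilon$, perform the following steps.

1. If $\rho(w)\le3$, set $a=-w$ (predictor). Otherwise set $a=w_{\min}e$ (corrector).
2. Factorize $\operatorname{diag}(s)+\operatorname{diag}(x)M$.
3. For $j=1,2,\dots$, set $\theta=2^{-j}$ and $m=j+4$, and compute the coefficients (3.2) up to order $m$ that are not yet available. Stop at the first acceptable pair.
4. Replace $(x,s)$ by the corresponding trial point (4.1).

The algorithm uses none of $\kappa$, $\kappa_\infty$ and $\lambda$.

## 5. Analysis of the algorithm

Let $w^k=x^ks^k$ and $\Psi_k=\Psi(w^k)$, and let $\lambda_k$ be the local constant of iteration $k$.

**Theorem 5.1.** Let $M$ be sufficient, $\beta\in(0,\frac12]$ and $(x^0,s^0)\in\mathcal D_\varphi(\beta)$. Then Algorithm 1 is well defined, its iterates lie in $\mathcal D_\varphi(\beta)$, and
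$$\Psi_{k+1}\le\exp\Big(-\frac1{96\lambda_k}\Big)\Psi_k\le\exp\Big(-\frac1{120\sqrt{1+4\kappa_\infty}}\Big)\Psi_k .$$
Iteration $k$ solves at most $\log_2\lambda_k+9$ linear systems, all with the same matrix.

**Proof.** Let $j$ be the least integer with $\theta=2^{-j}\le1/(12\lambda_k)$, and let $m=j+4$. Since $3\lambda_k\theta\le\frac14$ and $m\le2^{m-1}$,
$$128\,m\,(3\lambda_k\theta)^{m+1}\le32\,m\,4^{-m}\le16\cdot2^{-m}=\theta .$$
Thus (4.3) holds, and the pair is acceptable by Lemma 4.2 or Lemma 4.3. Step 3 stops at this $j$ or earlier.

Because $2^j<24\lambda_k$, the accepted steplength exceeds $1/(24\lambda_k)$ and the accepted order is below $\log_2\lambda_k+9$. Condition (4.2) gives membership in $\mathcal D_\varphi(\beta)$ and the first inequality. The second follows from $\lambda_k\le\sqrt{3/2}\,K$ and $96\sqrt{3/2}<120$. □

An iteration of order $m$ costs $\mathcal O(n^3+mn^2+m^2n)$ operations. Whenever $\log K=\mathcal O(n)$, this is the $\mathcal O(n^3)$ cost of an ordinary dense Newton step.

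**Corollary 5.2.** Let $M$ be sufficient and $(x^0,s^0)\in\mathcal F^+$, with $w^0_{\max}>\varepsilon$ and $\rho_0=\rho(w^0)$. For any admissible $\beta$, Algorithm 1 finds a point of $\mathcal F^+$ with $xs\le\varepsilon e$ in at most
$$\Big\lceil120\sqrt{1+4\kappa_\infty}\,\log\frac{\rho_0^2\,w^0_{\max}}{\varepsilon}\Big\rceil$$
iterations.

**Proof.** Use Theorem 5.1 and $w^k_{\max}\le\Psi_k$. □

In the setting of [13] this takes the following form.

**Corollary 5.3.** Let $M$ be a $P_*(\kappa)$-matrix, let $(x^0,s^0)\in\mathcal D_\varphi(\beta)$ with $\beta\in(0,1)$, and let $0<\epsilon<(x^0)^Ts^0$. Algorithm 1, run with $\min\{\beta,\frac12\}$ and $\varepsilon=\epsilon/n$, reaches $x^Ts\le\epsilon$ in
$$\mathcal O\big(\sqrt{1+\kappa_\infty}\,L\big)\le\mathcal O\big(\sqrt{n(1+\kappa)}\,L\big)$$
iterations, where $L=\log\dfrac{2n\,(x^0)^Ts^0}{\beta\epsilon}$.

**Proof.** We have $w^0_{\max}\le(x^0)^Ts^0$ and $\rho_0\le n/\beta^2$. Apply Corollary 5.2 and Lemma 2.3. □

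## 6. Extension to steps of fixed order

The number of linear systems per iteration can be fixed in advance. Let **Algorithm 2** be Algorithm 1 with a constant order $m\ge1$ in Step 3.

**Theorem 6.1.** Under the assumptions of Corollary 5.2, Algorithm 2 stops after
$$\mathcal O\Big(1+(1+\kappa_\infty)^{\frac{m+1}{2m}}\log\frac{\rho_0^2\,w^0_{\max}}\varepsilon\Big)$$
iterations, with an absolute implied constant. Each iteration solves $m$ systems with one matrix.

**Proof.** If $\theta\le\lambda^{-1-1/m}/1152$, then $\theta\le1/(12\lambda)$ and
$$128\,m\,(3\lambda)^{m+1}\theta^m\le128\,m\,(9/1152)^m=128\,m\cdot128^{-m}\le1 .$$
Hence (4.3) holds, and the accepted steplength exceeds $\lambda^{-1-1/m}/2304$. Now use (4.2) and $\lambda^2\le\frac32K^2$. □

For $m=1$ the factor is $1+\kappa_\infty=\mathcal O(n(1+\kappa))$, which recovers the factor of [13]. For $m=2$, an iteration solves two systems, as in [13], and the factor is already $\mathcal O((n(1+\kappa))^{3/4})$.

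## 7. Results for special problems

### 7.1. Matrices with small max-handicap

The closest classical relative of $K$ is the constant
$$c(M)=\min_{\|y\|_\infty=1}\ \max_i\ y_i(My)_i,$$
which is positive for $P$-matrices and appears in the error bounds of Mathias and Pang [23].

**Lemma 7.1.** Let $0\le\gamma<1$.

(a) If $M$ is a $P$-matrix, then $K^2\le\|M\|_\infty/c(M)$.

(b) If $M=I-B$ with $\|B\|_\infty\le\gamma$, then $K^2\le\max\{1,\frac1{4(1-\gamma)}\}$.

(c) Let $P_1,P_2$ be row-stochastic and let $E$ be diagonal with entries $\pm1$. If $M=E(I-\gamma P_1)(I-\gamma P_2)^{-1}E$, then $K\le1/(1-\gamma)$.

(d) Let $M$ be a $P_*(\kappa)$-matrix. Suppose that in the digraph with arcs $\{(j,l):M_{jl}\ne0\}$, every vertex reaches at most $b$ vertices, itself included. Then $K^2\le b(1+4\kappa)$.

**Proof.** (a) For $\|y\|_\infty=1$ we have $\|p(y)\|_\infty\le\|M\|_\infty$ and $\|p(y)^+\|_\infty\ge c(M)$.

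(b) For $\|y\|_\infty=1$ we have $p_i(y)\ge y_i^2-\gamma|y_i|$. This is at least $-\frac14$ for every $i$, and equals $1-\gamma$ when $|y_i|=1$.

(c) Write $y=E(I-\gamma P_2)v$ and normalize $\|v\|_\infty=1$. Then
$$p_i(y)=\big(v_i-\gamma(P_1v)_i\big)\big(v_i-\gamma(P_2v)_i\big).$$
The two factors differ by at most $2$, so $p_i(y)\ge-1$. If $|v_i|=1$, they have the same sign and modulus at least $1-\gamma$.

(d) Fix $i$, let $S$ be the set reachable from $i$, and let $y'$ equal $y$ on $S$ and zero elsewhere. Then $p(y')$ equals $p(y)$ on $S$ and vanishes elsewhere. Definition 2.1, applied to $y'$, gives $p_i(y)^-\le(1+4\kappa)\,b\,\|p(y)^+\|_\infty$. □

In cases (b) and (c), explicit starting points give bounds with no dependence on $n$.

**Corollary 7.2.** Let $M=I-B$ with $\|B\|_\infty\le\gamma<1$, let $\|q\|_\infty\le1$, and let $0<\varepsilon<1$. Started from $x^0=\frac2{1-\gamma}e$, Algorithm 1 stops after
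$$\mathcal O\Big(\frac1{\sqrt{1-\gamma}}\log\frac2{(1-\gamma)\varepsilon}\Big)$$
iterations.

**Proof.** All entries of $x^0$ and $s^0$ lie in $[1,4/(1-\gamma)]$. Apply Lemma 7.1(b) and Corollary 5.2. □

Consider next a turn-based stochastic game with two actions per state and discount factor $\gamma$. Let $P_1,P_2$ be the transition matrices and $c_1,c_2\in[-1,1]^n$ the rewards. Put $E_{ii}=1$ at the maximizer's states and $E_{ii}=-1$ at the minimizer's states.

The value vector $v^*$ is the fixed point of the $\gamma$-contraction $T$ that selects, in each state, the maximum or minimum of $c_1+\gamma P_1v$ and $c_2+\gamma P_2v$. Following [24,25], set
$$x=E\big((I-\gamma P_2)v-c_2\big),\qquad s=E\big((I-\gamma P_1)v-c_1\big).$$
Eliminating $v$ gives an LCP with the matrix of Lemma 7.1(c). Its handicap can be of order $n/(1-\gamma)^2$ [25].

**Corollary 7.3.** For such a game and $0<\delta<1$, Algorithm 1 finds $v$ with $\|v-v^*\|_\infty\le\delta$ in
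$$\mathcal O\Big(\frac1{1-\gamma}\log\frac2{(1-\gamma)\delta}\Big)$$
iterations.

**Proof.** For $v^0=\frac2{1-\gamma}Ee$, all entries of $x^0$ and $s^0$ lie in $[1,4/(1-\gamma)]$. At every feasible point, $|v-Tv|=\min\{x,s\}$. Therefore $\|v-v^*\|_\infty\le\sqrt{w_{\max}}/(1-\gamma)$. Apply Lemma 7.1(c) and Corollary 5.2 with $\varepsilon=(1-\gamma)^2\delta^2$. □

This equals the iteration bound of value iteration, whose iterations are cheaper. The improvement is over earlier IPAs.

The experiments in [13] use Csizmadia's matrix, which has ones on the diagonal, $-1$ below it and zeros above it. They take $q=e-Me$ and $x^0=s^0=e$. The substitution $x_i=3^i\tilde x_i$, $s_i=3^i\tilde s_i$ turns $M$ into $I-B$ with $\|B\|_\infty<\frac12$, so the scaled problem has $K=1$. Its initial products are $9^{-i}$. Corollary 5.2 with $\varepsilon=9^{-n}\epsilon/n$ shows that Algorithm 1, applied to the scaled problem, reaches $x^Ts\le\epsilon<1$ in $\mathcal O(n+\log(1/\epsilon))$ iterations.

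### 7.2. A lower bound

The next example is a triangular folding construction in the spirit of Murty [26]. Counting the pieces of a trajectory is the approach taken in [27].

**Theorem 7.4.** For every $k\ge1$ there is a sufficient LCP with $n=k+1$ and $K\le15k^{3/2}2^k$, having a feasible point with $xs=e$, for which the following holds. Suppose a continuous curve in $\mathcal F^+$ starts at this point, ends with $x^Ts\le\frac14$, and satisfies $xs\le ne$ throughout. If it consists of polynomial arcs of degree at most $d$, then it has at least $2^{k-1}/d$ arcs.

**Proof.** Index the variables by $0,\dots,k$. Put $g=2+1/k$ and $H=2(2k+1)\sqrt n$. Define $s_j=x_j-z_j$, where
$$z_0=0,\qquad z_1=4Hx_0-3H,\qquad z_{j+1}=g(x_j+s_j)-(g-1)H\quad(1\le j<k).$$
This gives $s=Mx+q$ with $M$ unit lower triangular. Solving $x_j(x_j-z_j)=1$ successively for positive roots gives the starting point.

To bound $K$, take $y\in\mathbb R^n$ and put $P=\|p(y)^+\|_\infty$, $\zeta=y-My$ and $\eta=y+My$. Then
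$$4p(y)=\eta^2-\zeta^2,\qquad\zeta_0=0,\qquad\zeta_1=4Hy_0,\qquad\zeta_{j+1}=g\eta_j .$$
Since $y_0^2\le P$, we have $\zeta_1^2\le16H^2P$. Also $\zeta_{j+1}^2\le g^2(\zeta_j^2+4P)$, which implies $\zeta_{j+1}^2+6P\le g^2(\zeta_j^2+6P)$. As $-p_j(y)\le\zeta_j^2/4$ and $H^2\le72k^3$,
$$K^2\le g^{2(k-1)}\big(4H^2+\tfrac32\big)\le\exp(1)\,4^{k-1}\cdot290k^3\le225k^34^k .$$

Along the curve,
$$|z_j|\le x_j+s_j=\sqrt{z_j^2+4x_js_j}\le|z_j|+2\sqrt n .$$
For $1\le j<k$, it follows that $|z_j|\ge H$ implies $z_{j+1}\ge H$. It also follows that $z_j=0$ implies
$$z_{j+1}\le2g\sqrt n-(g-1)H=-H.$$
So each passage of $z_j$ between the levels $H$ and $-H$ forces two such passages of $z_{j+1}$.

At the start $z_1=H$. At the end $x_0\le\frac12$, so $z_1\le-H$. Hence $z_k$ makes at least $2^{k-1}$ alternating passages. It is an affine function of $x$, so it has at most $d$ monotone pieces on each arc. The claim follows. □

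The condition $xs\le ne$ holds whenever the gap stays at or below its initial value. Thus no such method with arcs of degree $\mathcal O(k)$ can have an iteration bound $\mathcal O((1+\kappa_\infty)^cL)$ with $c<\frac12$. The theorem says nothing about methods that leave the feasible set or jump between points.

## 8. Conclusions and further research

For sufficient LCPs with a given interior point, we obtained a PC IPA in $\mathcal D_\varphi(\beta)$ whose iteration bound is the square root of $1+\kappa_\infty$ times a logarithm. This improves the factor $(1+\kappa)n$ of [13] and the factor of [15]. It also gives dimension-independent bounds for diagonally dominant problems and for two-action discounted games.

The max-handicap can be of order $n$ for monotone problems, so the worst-case factor $\sqrt n$ for that class is not improved. The algorithm is also not polynomial in the input size, since $\kappa_\infty$ can be exponential.

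It remains open whether a constant number of linear systems per iteration suffices for the bound of Theorem 5.1, and whether plain Newton steps attain it. We report no computations. Measuring the local constants $\lambda_k$ on test problems would show how much the first estimate of Theorem 5.1 gains over the second.
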